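# A TRANSFER PRINCIPLE FOR THE ERROR BOUNDS OF LSQR AND THE CONJUGATE GRADIENT METHOD IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conjugate gradient (CG) method for positive definite systems $\bar Ax=\bar b$ and LSQR for least-squares problems $\min_x\|Ax-b\|_2$ of full column rank, both without reorthogonalization. Given a lower bound $\tilde\sigma$ on $\sqrt{\lambda_{\min}(\bar A)}$ or $\sigma_{\min}(A)$, Hallman found the sharpest possible error bounds in exact arithmetic and left their behavior in finite precision open. We prove that they survive normwise rounding errors of relative size $\varepsilon$, up to a term for the attainable accuracy, if $\tilde\sigma$ keeps a safety margin from the spectrum and is itself large compared with that margin. For CG the margin in $\tilde\sigma^2$ has order $\varepsilon\|\bar A\|_2$ times a squared logarithm of the stopping tolerance, with no dependence on the number of iterations. For $K$ steps of LSQR the margin in $\tilde\sigma$ has order $\sqrt K\varepsilon\|A\|_2$ times a logarithmic factor. Within the error model, only the logarithms can be improved. Because Hallman's bounds are sharp, we obtain a transfer principle: under the same conditions, every upper bound on the current error that uses only $\tilde\sigma$ and the recurrence coefficients, and is valid in exact arithmetic, remains valid when evaluated at the computed coefficients. Bounds that also use the least-squares residual norm lose a factor close to 1. We also show that CG is forward stable up to logarithmic factors whenever $\varepsilon\operatorname{cond}(\bar A)\log^2(1/\varepsilon)$ is small.

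**Key words.** LSQR, conjugate gradient method, finite precision, loss of orthogonality, Gauss–Radau quadrature, stopping criteria, forward stability

**AMS subject classifications.** 65F10, 65F20, 65F50, 65G50

## 1. Introduction.

We study LSQR [18] for the problem

$$\min_x\|Ax-b\|_2, \tag{LS}$$

where $A$ has full column rank, and CG [11] for the problem

$$\bar Ax=\bar b, \tag{SPD}$$

where $\bar A$ is symmetric positive definite. For (LS) we write $\bar A=A^TA$. Both methods start from $x_0=0$, and $x_*$ denotes the solution.

To stop either method safely, one needs an upper bound on the error. If a number $\tilde\sigma>0$ with $\tilde\sigma^2\le\lambda_{\min}(\bar A)$ is known, then Gauss–Radau quadrature bounds the $\bar A$-norm of the error [6, 13], and Estrin, Orban, and Saunders [4, 5] bound its 2-norm. Hallman [10] showed that the solutions compatible with $\tilde\sigma$ and $k$ steps of the iteration fill an ellipsoid, which for (LS) is cut by a half-space. The resulting bounds cannot be improved.

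These derivations use the orthogonality of the Lanczos vectors, which rounding errors destroy. Hallman reported that his bounds nevertheless appear reliable, and left their analysis in finite precision open. He also noted that the underlying recurrence can fail even when $\tilde\sigma$ is a correct lower bound [10, sect. 4]. The remedy suggested in [4] is to shrink $\tilde\sigma$ by a factor such as $1-10^{-10}$.

The classical theory does not determine what margin is needed. Paige [17] showed that the Ritz values from $k$ Lanczos steps leave the spectral interval by at most $O(k^{5/2}\varepsilon\|\bar A\|_2)$. Greenbaum [8] identified the computed recurrence with an exact one for a larger matrix, and Golub and Strakoš [7] applied her model to quadrature estimates. These analyses and their successors [2, 3, 15] lose factors that grow with $k$. Since CG may take $\sqrt{\operatorname{cond}(\bar A)}$ steps, even Paige's margin is useful for a full run only if $\varepsilon\operatorname{cond}(\bar A)^{9/4}$ is small.

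A second line of work relies on orthogonality between consecutive vectors only. In this way Strakoš and Tichý [20] justified a lower bound on the error, and Meurant and Tichý [14] obtained an upper bound that is weaker than the Gauss–Radau bound. Attainable accuracy is treated in [1, 9], and sufficient precision for a small backward error in [19].

### 1.1. Summary of main results.

We use the normwise error model of section 2.3. Suppose that the iteration is stopped once the Gauss–Radau bound has fallen by a factor $\mathrm{tol}$, and let $\Lambda=3+2\log(1/\mathrm{tol})$. We prove (Theorem 3.1) that Hallman's ellipsoidal inequality holds at every step for the error associated with the updated residual, provided that

$$\lambda_{\min}(\bar A)-\tilde\sigma^2\ \ge\ C\varepsilon\|\bar A\|_2\Lambda^2\quad\text{for CG},$$

$$\sigma_{\min}(A)-\tilde\sigma\ \ge\ C\varepsilon\|A\|_2\sqrt K\,\Lambda^{3/2}\quad\text{for at most $K$ steps of LSQR},$$

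and that the right-hand sides are at most $\tilde\sigma^2/2$ and $\tilde\sigma/2$, respectively. Here $C$ is an absolute constant. We also bound the distance between this error and the true one. No higher-order terms are dropped, and the Lanczos vectors may be linearly dependent.

Under these hypotheses the theorem has three consequences.

- **All valid bounds transfer** (Theorem 3.2). Hallman's sharpness theorem turns our single rounding error analysis into an analysis of every upper bound based on $\tilde\sigma$ and the coefficients, including those of [4, 5, 6, 10, 13, 14]. Bounds that use the least-squares residual norm lose a factor close to 1.
- **The bound converges** (Theorem 3.1(c)). It contracts at every step, and the guaranteed iteration count is about twice the Chebyshev estimate from exact arithmetic.
- **CG is forward stable up to logarithms** (Corollary 4.1). This holds whenever $\varepsilon\operatorname{cond}(\bar A)\log^2(1/\varepsilon)$ is below an absolute constant. We assume nothing about the decay of the residuals or the growth of the iterates.

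Both margins are necessary in our model, apart from the logarithms (Proposition 6.1).

The proof evaluates the quadratic form of $\bar A-\tilde\sigma^2I$ at one combination of the search directions. Telescoping identities of this kind go back to Paige [17] and to Hestenes and Stiefel [11, sect. 6], and Karimi and Vavasis [12] used a related potential for CG in exact arithmetic. Our main observation is that each rounding error is weighted by the progress made in its step. The errors therefore accumulate with the number of digits gained, and not with the number of CG steps.

### 1.2. Organization.

Section 2 reviews the algorithms and the ellipsoidal bound. Section 3 states the main theorems and analyzes a general perturbed recurrence. Sections 4 and 5 apply this analysis to CG and LSQR. Section 6 discusses the choice of $\tilde\sigma$, and section 7 concludes.

### 1.3. Notation.

We mostly follow [10]. Norms without a subscript are 2-norms, and

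$$L=\|\bar A\|,\qquad \kappa=\sqrt L/\tilde\sigma\ \ge 1.$$

The symbol $O(x)$ denotes a scalar or vector of norm at most an absolute constant times $x$. These constants are independent of the problem and the step. They are also independent of the constants $C$ and $C_0$ below, which are chosen last and taken sufficiently large.

## 2. Background.

### 2.1. The iterations.

CG sets $\bar p_1=\bar r_0=\bar b$ and computes

$$\begin{aligned}
\gamma_j&=\frac{\bar r_{j-1}^T\bar r_{j-1}}{\bar p_j^T\bar A\bar p_j},& x_j&=x_{j-1}+\gamma_j\bar p_j,& \bar r_j&=\bar r_{j-1}-\gamma_j\bar A\bar p_j,\\
\delta_{j+1}&=\frac{\bar r_j^T\bar r_j}{\bar r_{j-1}^T\bar r_{j-1}},& \bar p_{j+1}&=\bar r_j+\delta_{j+1}\bar p_j .
\end{aligned}\tag{2.1}$$

LSQR sets $\beta_1u_1=b$, $\alpha_1v_1=A^Tu_1$, $h_1=v_1$, $\rho_1'=\alpha_1$, and $\phi_1'=\beta_1$, and computes

$$\begin{gathered}
\beta_{j+1}u_{j+1}=Av_j-\alpha_ju_j,\qquad \alpha_{j+1}v_{j+1}=A^Tu_{j+1}-\beta_{j+1}v_j,\\
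\rho_j=(\rho_j'^2+\beta_{j+1}^2)^{1/2},\quad c_j=\rho_j'/\rho_j,\quad s_j=\beta_{j+1}/\rho_j,\\
\theta_{j+1}=s_j\alpha_{j+1},\quad \rho'_{j+1}=c_j\alpha_{j+1},\quad \phi'_{j+1}=-s_j\phi_j',\\
x_j=x_{j-1}+(c_j\phi_j'/\rho_j)h_j,\qquad h_{j+1}=v_{j+1}-(\theta_{j+1}/\rho_j)h_j,
\end{gathered}\tag{2.2}$$

where $\beta_j$ and $\alpha_j$ normalize $u_j$ and $v_j$.

To treat the methods together, put $\bar\beta_1=\alpha_1\beta_1$ for LSQR. For CG put $\bar\beta_1=\|\bar b\|$ and

$$\rho_j=\gamma_j^{-1/2},\quad \theta_{j+1}=\Big(\frac{\delta_{j+1}}{\gamma_j}\Big)^{1/2},\quad v_j=(-1)^{j-1}\frac{\bar r_{j-1}}{\|\bar r_{j-1}\|},\quad h_j=(-1)^{j-1}\frac{\bar p_j}{\|\bar r_{j-1}\|}.$$

We call $\bar\beta_1,\rho_1,\theta_2,\dots,\rho_k,\theta_{k+1}$ the *coefficients* at step $k$. They define the scalars

$$\tilde\rho_1=\tilde\sigma,\quad \tilde\rho_{j+1}^2=\tilde\sigma^2+\frac{\theta_{j+1}^2\tilde\rho_j^2}{\rho_j^2-\tilde\rho_j^2},\qquad \tau_1=1,\quad\tau_{j+1}=1+\frac{\theta_{j+1}^2}{\rho_j^2}\tau_j,\tag{2.3}$$

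$$\eta_1=\bar\beta_1,\quad \eta_{j+1}=-\frac{\theta_{j+1}}{\rho_j}\eta_j,\qquad \phi_j=\frac{\eta_j}{\rho_j},\qquad\tilde\phi_j=\frac{\eta_j}{\tilde\rho_j}.\tag{2.4}$$

We say that (2.3) *breaks down* at step $j$ if $\rho_j\le\tilde\rho_j$. Later values of $\tilde\rho$ and $\tilde\phi$ are then undefined.

Let $\widetilde R_{k+1}$ be upper bidiagonal with diagonal $\rho_1,\dots,\rho_k,\tilde\rho_{k+1}$ and superdiagonal $\theta_2,\dots,\theta_{k+1}$. The pivots of $\widetilde R_{k+1}^T\widetilde R_{k+1}-\tilde\sigma^2I$ are the numbers $\rho_j^2-\tilde\rho_j^2$, followed by zero. Thus $\sigma_{\min}(\widetilde R_{k+1})=\tilde\sigma$ if there is no breakdown.

### 2.2. The ellipsoidal bound.

In exact arithmetic, $\|h_j\|^2=\tau_j$ and $\bar A(x_*-x_k)=\eta_{k+1}v_{k+1}$. The number $|\tilde\phi_{k+1}|$ is the Gauss–Radau bound on $\|x_*-x_k\|_{\bar A}$.

**THEOREM 2.1** (see Hallman [10, Thms. 3.4, 3.6, 3.8, and 5.1]). *Suppose that $k$ exact steps have been run on a problem with at least $k+2$ unknowns and $\lambda_{\min}(\bar A)\ge\tilde\sigma^2$. Then $x_*=x_k+\zeta_1h_{k+1}+\zeta_2v^\perp$, where $v^\perp$ is a unit vector orthogonal to $v_1,\dots,v_{k+1}$ and*

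$$\tilde\rho_{k+1}^2\zeta_1^2+\tilde\sigma^2\zeta_2^2\le\eta_{k+1}\zeta_1. \tag{2.5}$$

*For* (LS) *we also have $\rho_{k+1}'^2|\zeta_1|\le|\eta_{k+1}|$. Conversely, every point of this form that satisfies the inequalities strictly solves a problem with the same first $k$ steps and the same lower bound $\tilde\sigma$.*

Fix $\mathrm{tol}\in(0,1)$ and let $\Lambda=3+2\log(1/\mathrm{tol})$. We call step $k$ *admissible* if $|\tilde\phi_j|>\mathrm{tol}\,|\tilde\phi_1|$ for every $j\le k$ for which $\tilde\phi_j$ is defined. This includes the first step at which the stopping test $|\tilde\phi_{k+1}|\le\mathrm{tol}\,|\tilde\phi_1|$ is met. The next lemma holds for any positive coefficients.

**LEMMA 2.2.** *Suppose that step $j$ is admissible and $\rho_i>\tilde\rho_i$ for $i\le j$. Then $\tilde\sigma^2\tau_i\le\tilde\rho_i^2$ for $i\le j+1$, and*

$$|\tilde\phi_{i+1}|\le\frac{|\tilde\phi_i|}{1+\tilde\sigma/\theta_{i+1}}\quad(i\le j),\qquad\quad \sum_{i\le j}\frac{\tilde\rho_i^2}{\rho_i^2}+\sum_{i\le j+1}\frac{\tilde\sigma^2}{\tilde\rho_i^2}\le\Lambda. \tag{2.6}$$

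*Proof.* The first claim follows from (2.3) by induction. Next,

$$\frac{\tilde\phi_{i+1}^2}{\tilde\phi_i^2}=\Big(1-\frac{\tilde\rho_i^2}{\rho_i^2}\Big)\Big(1-\frac{\tilde\sigma^2}{\tilde\rho_{i+1}^2}\Big).$$

With $x=\tilde\rho_i^2/(\rho_i^2-\tilde\rho_i^2)$, the reciprocal of the right-hand side is $(1+x)(1+\tilde\sigma^2/(\theta_{i+1}^2x))\ge(1+\tilde\sigma/\theta_{i+1})^2$. Finally, multiply the displayed identities for $i<j$ and use $1-x\le e^{-x}$. The corresponding terms of the two sums add up to at most $2\log(1/\mathrm{tol})$. At most three terms remain, and each is at most 1. ∎

### 2.3. Rounding errors.

We assume that for some $\varepsilon\le1/3$ the following hold.

- A product with $\bar A$ (in CG) or with $A$ or $A^T$ (in LSQR) has error at most $\varepsilon$ times the norm of the matrix times the norm of the vector.
- An inner product $v^Tw$ has error at most $\varepsilon\|v\|\|w\|$.
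- An update $v+\alpha w$ has error at most $\varepsilon(\|v\|+\|\alpha w\|)$.
- A scalar operation, or the scaling of a vector, has relative error at most $\varepsilon$.

The errors are otherwise arbitrary. Floating-point arithmetic without underflow or overflow satisfies these assumptions, with $\varepsilon$ equal to the unit roundoff times the usual factor for the lengths of the sums and for $\||A|\|/\|A\|$.

From now on, the quantities in (2.1) and (2.2) are the computed ones, except that $u_j$ and $v_j$ are rescaled to have norm exactly 1. The scalars (2.3)–(2.4) are defined exactly from the computed coefficients; section 6 discusses their evaluation. We assume that no $\bar r_j$, $\alpha_j$, or $\beta_j$ is exactly zero. For the initial values this only excludes a run that never starts. A later vector that vanishes may be replaced by an arbitrarily small one at the price of doubling $\varepsilon$.

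## 3. Bounding the error.

Define the *recursive error* and the *path length* by

$$e_k:=\eta_{k+1}\bar A^{-1}v_{k+1},\qquad \ell_k:=\sum_{j\le k}\frac{|\phi_j|\sqrt{\tau_j}}{\rho_j}.$$

In exact arithmetic these equal $x_*-x_k$ and $\sum_j\|x_j-x_{j-1}\|$. Updating $\ell_k$ costs $O(1)$ operations per step.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Let*

$$\nu=C\varepsilon\kappa^2\Lambda^2\ \text{ for CG},\qquad \nu=C\varepsilon\kappa\sqrt K\,\Lambda^{3/2}\ \text{ for LSQR},$$

*and suppose that $\nu\le1/2$ and $\lambda_{\min}(\bar A)\ge(1+\nu)\tilde\sigma^2$. Then the following hold at every admissible step $k\ge1$, with $k\le K$ for LSQR.*

(a) *The recurrence* (2.3) *has not broken down: $\rho_j>\tilde\rho_j$ for $j\le k$.*

(b) *Let $\zeta_1=v_{k+1}^Te_k$ and $\zeta_2^2=\max\{\|e_k-\zeta_1h_{k+1}\|^2,\ \|e_k\|^2-\tau_{k+1}\zeta_1^2\}$. Then*

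$$\tilde\rho_{k+1}^2\zeta_1^2+\tilde\sigma^2\zeta_2^2\le\Big(1-\frac\nu{200}\Big)\eta_{k+1}\zeta_1,\qquad \Big\|e_k-\frac{\tilde\phi_{k+1}}{2\tilde\rho_{k+1}}h_{k+1}\Big\|\le(1+\nu)\frac{|\tilde\phi_{k+1}|}{2\tilde\sigma}.$$

*For LSQR we also have $\rho_{k+1}'^2|\zeta_1|<(1+\nu)|\eta_{k+1}|$.*

(c) *We have $\theta_{j+1}\le(1+\nu)\sqrt L$ for $j\le k$. By* (2.6), *therefore,*

$$k\le1+\big((1+\nu)\kappa+1\big)\log(1/\mathrm{tol}).$$

(d) *The gap $G_k:=\|x_*-x_k-e_k\|$ satisfies*

$$G_k=O\big(\varepsilon(\kappa^2+k)\ell_k\big)\ \text{ for CG},\qquad G_k=O\Big(\varepsilon(\kappa\sqrt k+k)\Big(\ell_k+\frac{|\phi'_{k+1}|}{\tilde\sigma}\Big)\Big)\ \text{ for LSQR}.$$

The first inequality in (b) implies (2.5), and the second is the bound for the center of the ellipsoid [10, eq. (3.25)]. By (c), the choice $K=2\kappa\Lambda$ covers a complete run of LSQR. Before proving the theorem we derive its main consequence.

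**THEOREM 3.2** (transfer principle). *Let $\mathcal B$ be a function of $\tilde\sigma$ and the coefficients at step $k$. Suppose that in exact arithmetic $\|x_*-x_k\|\le\mathcal B$ for every problem* (SPD), *of any order, with $\lambda_{\min}(\bar A)\ge\tilde\sigma^2$. Then under the hypotheses of Theorem* 3.1, *the computed iterate of either method satisfies*

$$\|x_*-x_k\|\le\mathcal B+G_k,$$

*where $\mathcal B$ is evaluated at the computed coefficients. If $\mathcal B$ instead bounds the $\bar A$-norm of the error, then $\|e_k\|_{\bar A}\le\mathcal B$.*

*If $\mathcal B$ also depends on $\rho'_{k+1}$ and is valid for every problem* (LS) *with $\sigma_{\min}(A)\ge\tilde\sigma$, then the same conclusions hold for LSQR with $(1+\nu)\mathcal B$ in place of $\mathcal B$.*

*Proof.* By (a), the matrix $\operatorname{diag}(\widetilde R_{k+1}^T\widetilde R_{k+1},\tilde\sigma^2)$ has smallest eigenvalue $\tilde\sigma^2$. Take the right-hand side to be $\bar\beta_1$ times the first coordinate vector. Exact CG on this problem reproduces the computed coefficients.

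By (b), the pair $(\zeta_1,\zeta_2)$ satisfies (2.5) strictly. Theorem 2.1 therefore supplies an exact problem, with the same coefficients and lower bound, whose error is $\zeta_1h_{k+1}+\zeta_2v^\perp$ in its own basis. The squared 2-norm of that error is $\tau_{k+1}\zeta_1^2+\zeta_2^2\ge\|e_k\|^2$. Its squared energy norm is $\eta_{k+1}\zeta_1=\|e_k\|_{\bar A}^2$. Applying $\mathcal B$ to this problem proves the first two claims.

For the last claim, replace $\tilde\rho_{k+1}$ by $\rho'_{k+1}$ in $\widetilde R_{k+1}$. A QL factorization of this matrix gives exact values of $\alpha_j$ and $\beta_j$ that reproduce the coefficients and $\rho'_{k+1}$. Choosing $\beta_{k+2}\ge\tilde\rho_{k+1}$ and appending a decoupled column gives an exact problem (LS) with $\sigma_{\min}\ge\tilde\sigma$. The pair $(\zeta_1,\zeta_2)/(1+\nu)$ satisfies both constraints of Theorem 2.1 strictly, and we conclude as before. ∎

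### 3.1. Perturbed recurrences.

We will show that both methods fit the following framework. There are unit vectors $v_1,\dots,v_{k+1}$ and vectors $h_1,\dots,h_{k+1}$ such that, with $w_j=h_j/\rho_j$ and $w_0=0$,

$$h_j=v_j-\theta_jw_{j-1}+f_j\quad(j\le k+1),\qquad \bar Aw_j=\rho_jv_j+\theta_{j+1}v_{j+1}+g_j\quad(j\le k). \tag{3.1}$$

The perturbations and the local orthogonality defects $\chi_j:=\theta_{j+1}v_{j+1}^Tw_j$ satisfy

$$\sum_{j\le k+1}\|f_j\|^2+\frac1{\tilde\sigma^2}\sum_{j\le k}\|g_j\|^2\le\frac{\omega^2}\Lambda,\qquad |\chi_j|\le\omega\quad(j\le k). \tag{3.2}$$

**PROPOSITION 3.3.** *There is an absolute constant $C_0$ with the following property. Let step $k\ge0$ be admissible, let* (3.1)–(3.2) *hold, and suppose that $\lambda_{\min}(\bar A)\ge(1+\nu)\tilde\sigma^2$ with $C_0\omega\Lambda\le\nu\le1/2$. Then $\rho_j>\tilde\rho_j$ for $j\le k$. For each $j\le k+1$ we have $\|h_j\|^2=(1+O(\omega))\tau_j$, and $y=\bar A^{-1}v_j$ and $\zeta=v_j^Ty$ satisfy*

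$$\tilde\rho_j^2\zeta^2+\tilde\sigma^2\max\{\|y-\zeta h_j\|^2,\ \|y\|^2-\tau_j\zeta^2\}\le\Big(1-\frac\nu{100}\Big)\zeta, \tag{3.3}$$

$$\Big\|y-\frac{h_j}{2\tilde\rho_j^2}\Big\|\le\frac{1+O(\omega\Lambda)}{2\tilde\sigma\tilde\rho_j}. \tag{3.4}$$

We assume these hypotheses for the rest of section 3 and scale so that $\tilde\sigma=1$. Put $S=\bar A-I\succeq\nu I$ and

$$r_j=\eta_jv_j,\qquad d_j=h_j/\eta_j,\qquad \xi_j=\eta_j^{-2},\qquad \Delta_j=\phi_j^2,\qquad \Xi_j=\sum_{i\le j}\xi_i=\xi_j\tau_j.$$

After changing the signs of some $f_j$ and $g_j$, the relations (3.1) become

$$d_j=d_{j-1}+\xi_jr_j+\sqrt{\xi_j}\,f_j,\qquad r_{j+1}=r_j-\Delta_j\bar Ad_j+\sqrt{\Delta_j}\,g_j. \tag{3.5}$$

Here $d_0=0$, $\xi_j\|r_j\|^2=1$, and $r_{j+1}^Td_j=-\chi_j$.

**LEMMA 3.4.** *We have*

$$r_j^Td_j=1+O(\omega),\qquad \Delta_jd_j^T\bar Ad_j=1+O(\omega),\qquad \|d_j\|^2=(1+O(\omega))\,\Xi_j.$$

*In particular, $\|d_j\|^2\le2\Xi_j$ and $\Delta_j\Xi_j\le2$.*

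*Proof.* Multiplying the first relation in (3.5) by $r_j^T$ gives the first claim. Let $x=\Delta_jd_j^T\bar Ad_j\ge\Delta_j\|d_j\|^2$. Multiplying the second relation by $d_j^T$ gives $x=1+O(\omega)+O(\omega\sqrt x)$, which proves the second claim. Finally,

$$\|d_j\|^2-\|d_{j-1}\|^2=(1+O(\omega))\xi_j+\sqrt{\xi_j}\,f_j^T(d_j+d_{j-1}).$$

Summing and applying the Cauchy–Schwarz inequality, we get

$$\|d_j\|^2=(1+O(\omega))\Xi_j+O\big(\omega\sqrt{\Xi_j}\max_{i\le j}\|d_i\|\big).$$

Since $\Xi_j$ increases, the maximum is $O(\sqrt{\Xi_j})$, and the third claim follows. ∎

### 3.2. A test vector.

Starting from $\pi_1=1$, $\psi_0=N_0=0$, and $z_1=0$, define

$$\psi_j=\psi_{j-1}+\xi_j\pi_j,\quad \pi_{j+1}=\pi_j-\Delta_j\psi_j,\quad N_j=N_{j-1}+\xi_j\pi_j^2,\quad z_{j+1}=z_j+\Delta_j\psi_jd_j .$$

Induction gives the exact identities

$$N_j=\pi_j\psi_j+\sum_{i<j}\Delta_i\psi_i^2=\pi_{j+1}\psi_j+\sum_{i\le j}\Delta_i\psi_i^2, \tag{3.6}$$

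$$Sz_j=\pi_jd_j-\psi_jr_j+\Gamma_j,\qquad \Gamma_j:=\sum_{i<j}\psi_i\sqrt{\Delta_i}\,g_i-\sum_{i\le j}\pi_i\sqrt{\xi_i}\,f_i. \tag{3.7}$$

Suppose that $\pi_1,\dots,\pi_j>0$, and put $t_i=\psi_i/\pi_i$. Then $t_{i+1}=\xi_{i+1}+t_i/(1-\Delta_it_i)$. Comparison with (2.3) shows that for $i\le j$,

$$t_i=\xi_i\tilde\rho_i^2\ge\Xi_i,\qquad \pi_{i+1}/\pi_i=1-\Delta_it_i=1-\tilde\rho_i^2/\rho_i^2 .$$

So a breakdown occurs at step $j$ exactly when $\pi_{j+1}\le0$. Lemma 2.2 gives $\sum_{i<j}\Delta_i\Xi_i\le\sum_{i<j}\Delta_it_i\le\Lambda$. Together with (3.2), (3.6), and the Cauchy–Schwarz inequality, this yields

$$\pi_j^2\Xi_j\le\pi_j\psi_j\le N_j,\qquad \|z_j\|=O\big(\sqrt{\Lambda N_j}\big),\qquad \|\Gamma_j\|=O\big(\omega\sqrt{N_j/\Lambda}\big). \tag{3.8}$$

The margin $\nu$ is useful only if cancellation does not make $z_j$ too small. To rule this out, we track the vector

$$p_j:=z_j+\pi_jd_j=z_{j+1}+\pi_{j+1}d_j,\qquad p_0=0,$$

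and the inner product $X_j:=r_j^Tz_j$, which is zero in exact arithmetic.

**LEMMA 3.5.** *For every $j\le k+1$,*

$$\pi_j>0,\qquad |X_j|\le\pi_j/16,\qquad \|p_j\|^2\ge N_j/2,\qquad \pi_j\psi_j\ge\nu N_j/8 .$$

*Proof.* The first, second, and fourth claims hold for $j=1$. Assume that they hold up to index $j$. We prove the third claim at $j$ and, if $j\le k$, the other three at $j+1$.

*The norm of $p_j$.* We have $p_i-p_{i-1}=\pi_i(\xi_ir_i+\sqrt{\xi_i}f_i)$ and

$$r_i^T(p_i+p_{i-1})=2X_i+(1+O(\omega))\pi_i\ge\tfrac34\pi_i .$$

By (3.8), $\|p_i\|=O(\sqrt{\Lambda N_j})$ for $i\le j$. Hence

$$\|p_j\|^2\ge\tfrac34N_j-O\big(\sqrt{\Lambda N_j}\big)\sum_{i\le j}\pi_i\sqrt{\xi_i}\,\|f_i\|\ge\big(\tfrac34-O(\omega)\big)N_j\ge N_j/2 .$$

*The quadratic form.* Let $i\le j\le k$. By (3.7) and Lemma 3.4,

$$\begin{aligned}
z_{i+1}^TSz_{i+1}-z_i^TSz_i&=2\Delta_i\psi_id_i^T(\pi_id_i-\psi_ir_i+\Gamma_i)+\Delta_i^2\psi_i^2d_i^TSd_i\\
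&=-\Delta_i\psi_i^2+(\pi_i^2-\pi_{i+1}^2)\Xi_i+O(\omega\Delta_i\psi_i^2)+2\Delta_i\psi_id_i^T\Gamma_i .
\end{aligned}$$

The error term uses $\pi_i\Xi_i\le\psi_i$ and $\Delta_i\Xi_i\le2$. The first two terms telescope, because $\pi_i\psi_i-\pi_i^2\Xi_i=\pi_i\psi_{i-1}-\pi_i^2\Xi_{i-1}$.

Put $N'=N_j+|\pi_{j+1}\psi_j|$. By (3.6), $\sum_{i\le j}\Delta_i\psi_i^2\le N'$. Since $\sum_{i\le j}\Delta_i\Xi_i\le\Lambda+2$, we also have $\sum_{i\le j}\Delta_i\psi_i\|d_i\|=O(\sqrt{\Lambda N'})$. Therefore

$$z_{j+1}^TSz_{j+1}=\pi_{j+1}\psi_j-\pi_{j+1}^2\Xi_j+O(\omega N'). \tag{3.9}$$

On the other hand,

$$z_{j+1}^TSz_{j+1}\ge\nu\|p_j-\pi_{j+1}d_j\|^2\ge\nu\big(\tfrac12\|p_j\|^2-\pi_{j+1}^2\|d_j\|^2\big)\ge\tfrac14\nu N_j-\pi_{j+1}^2\Xi_j .$$

Since $\omega/\nu$ is small, the last two displays imply

$$\pi_{j+1}\psi_j\ge\nu N_j/8 . \tag{3.10}$$

Thus $\pi_{j+1}>0$. Adding $\xi_{j+1}\pi_{j+1}^2$ gives the fourth claim at $j+1$. Also $N'\le2N_j$, so (3.9) and its earlier instances may be written as

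$$z_i^TSz_i=\pi_i\psi_i-\pi_i^2\Xi_i+O(\omega N_i)\qquad(i\le j+1). \tag{3.11}$$

*The inner product $X_{j+1}$.* Let $i\le j$. Multiply (3.7) by $z_i^T$ and by $\pi_id_i^T$, and use (3.8) and (3.11). This gives

$$\pi_id_i^Tz_i=\psi_iX_i+\pi_i\psi_i-\pi_i^2\Xi_i+O(\omega N_i),\qquad \pi_id_i^TSz_i=\pi_i^2\Xi_i-\pi_i\psi_i+O(\omega N_i).$$

Their sum is $\pi_id_i^T\bar Az_i=\psi_iX_i+O(\omega N_i)$. By (3.5),

$$X_{i+1}=X_i-\Delta_id_i^T\bar Az_i+\sqrt{\Delta_i}\,g_i^Tz_i-\Delta_i\psi_i\chi_i ,$$

and so

$$\frac{X_{i+1}}{\pi_{i+1}}=\frac{X_i}{\pi_i}+O\Big(\omega\frac{\Delta_iN_i}{\pi_i\pi_{i+1}}\Big)+O\Big(\|g_i\|\frac{\sqrt{\Lambda\Delta_iN_i}}{\pi_{i+1}}\Big).$$

Inequality (3.10), which holds at every index $i\le j$, gives

$$\frac{\Delta_iN_i}{\pi_i\pi_{i+1}}\le\frac{8\Delta_it_i}{\nu},\qquad \frac{\pi_i}{\pi_{i+1}}\le\frac{N_i}{\pi_{i+1}\psi_i}\le\frac8\nu .$$

Since $\sum_{i\le j}\Delta_it_i\le\Lambda$, the first error terms sum to $O(\omega\Lambda/\nu)$. By the Cauchy–Schwarz inequality, the second ones sum to $O(\omega\sqrt\Lambda/\nu)$. For large $C_0$ the total is at most $1/16$, which closes the induction. ∎

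### 3.3. The axis of the ellipsoid.

Put $y_j=\bar A^{-1}r_j$ and $E_j=r_j^Ty_j\ge\|y_j\|^2$. In exact arithmetic $y_j-E_jd_j$ is orthogonal to $d_j$. The next lemma measures how far this fails.

**LEMMA 3.6.** *Let $T_j=\sum_{i<j}\Delta_i\Xi_i\le\Lambda$. For $j\le k+1$,*

$$y_j^Td_j=\Xi_jE_j+O\big(\omega T_j+\omega\sqrt{\Xi_j}\,\|y_j\|\big).$$

*Proof.* Let $z_j^0=\sum_{i<j}\Delta_i\Xi_id_i$, so that $\|z_j^0\|=O(\sqrt{\Xi_j}\,T_j)$. As in (3.7),

$$\bar Az_j^0=d_j-\Xi_jr_j+\Gamma_j^0,\qquad \Gamma^0_j=\sum_{i<j}\Xi_i\sqrt{\Delta_i}\,g_i-\sum_{i\le j}\sqrt{\xi_i}\,f_i=O\big(\omega\sqrt{\Xi_j}\big). \tag{3.12}$$

Hence $d_j^T\bar Az_j^0=O(\omega\Xi_j)$, and (3.5) gives

$$r_{j+1}^Tz_{j+1}^0-r_j^Tz_j^0=O\big(\omega\Delta_j\Xi_j+\sqrt{\Delta_j\Xi_j}\,\|g_j\|\,T_j\big).$$

Summing and using (3.2), we get $r_j^Tz_j^0=O(\omega T_j)$. It remains to multiply (3.12) by $y_j^T$. ∎

*Proof of Proposition* 3.3. Lemmas 3.4 and 3.5 give the first two claims. Fix $j\le k+1$ and drop that subscript. Put

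$$q=y+\frac E\pi z,\qquad R=E+\frac{E^2N}{\pi^2}.$$

By (3.8) and Lemma 3.5, $tE^2\le R\le E+8tE^2/\nu$ and $E\,y^T\Gamma/\pi=O(\omega R)$. Expanding with (3.7) and (3.11), we find

$$q^TSq=E-tE^2-\|y-Ed\|^2+O(\omega R). \tag{3.13}$$

The left-hand side is nonnegative, so $tE\le2$. In particular $\Xi\|y\|^2\le2$, and Lemma 3.6 gives

$$y^Td=\Xi E+O(\omega\Lambda). \tag{3.14}$$

With $Q:=\|y\|^2+(t-\Xi)E^2$, it follows that

$$tE^2+\|y-Ed\|^2=Q+O(\omega\Lambda E). \tag{3.15}$$

We claim that $Q\le(1-\nu/60)E$, and we may assume that $Q>E/2$. By (3.7),

$$y^Tz=X-y^TSz=X-\pi y^Td+\psi E-y^T\Gamma.$$

Using (3.14), $|X|\le\pi/16$, and $t\ge\Xi$, we obtain

$$\|q\|^2\ge Q-\frac E8+\frac{E^2\|z\|^2}{\pi^2}-O(\omega\Lambda R)\ge\frac38E+\frac{E^2\|z\|^2}{\pi^2}-O(\omega\Lambda R).$$

Since $N\le2\|p\|^2\le4\|z\|^2+8\pi^2\Xi$ and $\Xi E\le2$, we have $R\le17E+4E^2\|z\|^2/\pi^2$. Thus $\|q\|^2\ge R/50$ for large $C_0$. Now (3.13) and (3.15) give

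$$E-Q\ge\nu\|q\|^2-O(\omega\Lambda R)\ge\nu R/60\ge\nu E/60,$$

as claimed. By (3.15), both $Q$ and $tE^2+\|y-Ed\|^2$ are at most $(1-\nu/100)E$. Dividing by $\eta^2$ gives (3.3).

Finally, return to the notation of the proposition and put $\alpha=1/(2\tilde\rho^2)$. By (3.14), (3.3), and $\tau\le\tilde\rho^2$,

$$\begin{aligned}
\|y-\alpha h\|^2&=\|y\|^2-\tau\zeta^2+\tau(\zeta-\alpha)^2+O(\omega\Lambda\alpha)\\
&\le\zeta-\tilde\rho^2\zeta^2+\tilde\rho^2(\zeta-\alpha)^2+O(\omega\Lambda\alpha)=\frac{1+O(\omega\Lambda)}{4\tilde\rho^2}.
\end{aligned}$$

This is (3.4). ∎

To verify (3.2) for each method we use one more identity. Multiplying the relations (3.1) by $v_j^T$ and $w_j^T$, respectively, gives

$$\chi_j-\chi_{j-1}=w_j^T\bar Aw_j-1-v_j^Tf_j-w_j^Tg_j,\qquad\chi_0=0. \tag{3.16}$$

## 4. Implications for the conjugate gradient method.

*Proof of Theorem* 3.1 *for CG.* We show by induction on $k$ that (3.2) holds with $\omega=C_1\varepsilon\kappa^2\Lambda$, where $C_1$ is absolute. For $k=0$ this is true because $f_1=0$. Assume it for $k-1$. Proposition 3.3 then applies at step $k-1$. In particular $\bar p_k\ne0$, and so $\gamma_k>0$, since $\varepsilon\kappa^2$ is small.

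Let $M$ be the largest of $\sqrt L$ and the numbers $\rho_j,\theta_{j+1}$ with $j\le k$. The error model gives $\|\bar r_j\|/\|\bar r_{j-1}\|=(1+O(\varepsilon))\theta_{j+1}/\rho_j$. Rescaling (2.1) then yields (3.1), with

$$f_{j+1}=O\big(\varepsilon(1+M\|w_j\|)\big),\quad g_j=O\big(\varepsilon(M+L\|w_j\|)\big),\quad w_j^T\bar Aw_j=1+O\big(\varepsilon+\varepsilon L\|w_j\|^2\big).$$

The last relation implies $\frac12\le w_j^T\bar Aw_j\le2$. Hence $L\|w_j\|^2\ge\frac12$ and $\tilde\sigma^2\|w_j\|^2\le2$. For $j<k$, the induction hypothesis and Lemma 2.2 give $\tilde\sigma^2\|w_j\|^2\le2\tilde\rho_j^2/\rho_j^2$. Therefore

$$\omega_0:=\varepsilon L\sum_{j\le k}\|w_j\|^2\le3\varepsilon\kappa^2\Lambda. \tag{4.1}$$

Next we bound $M$. Put $a_j=\rho_j\theta_{j+1}v_j^Tv_{j+1}$ and $a_j'=\theta_{j+1}h_{j+1}^T\bar Aw_j$, with $a_0'=0$. From (3.1),

$$\begin{aligned}
a_j-a'_{j-1}&=\rho_j^2(w_j^T\bar Aw_j-1)-\rho_j(f_j^T\bar Aw_j+g_j^Tv_j),\\
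a_j'-a_j&=\theta_{j+1}^2(1-w_j^T\bar Aw_j)+\theta_{j+1}(f_{j+1}^T\bar Aw_j+g_j^Tv_{j+1}).
\end{aligned}$$

Since $\|\bar Aw_j\|^2\le2L$ and $L\|w_j\|^2\ge\frac12$, each right-hand side is $O(\varepsilon M^2L(\|w_{j-1}\|^2+\|w_j\|^2))$. Thus $a_j=O(\omega_0M^2)$, and

$$\rho_j^2+\theta_{j+1}^2=\|\bar Aw_j-g_j\|^2-2a_j\le L+O(\omega_0M^2).$$

It follows that $M^2\le(1+O(\omega_0))L$, and consequently

$$f_{j+1}=O\big(\varepsilon\sqrt L\|w_j\|\big),\qquad g_j=O\big(\varepsilon L\|w_j\|\big). \tag{4.2}$$

By (4.1), the sum in (3.2) is $O(\varepsilon^2\kappa^4\Lambda)$. By (3.16), $\chi_j=O(\omega_0)$. These constants do not depend on $C_1$, so a sufficiently large $C_1$ closes the induction. Parts (a)–(c) now follow from Proposition 3.3 and the bound on $M$.

For (d), multiply the second relation in (3.1) by $\phi_j\bar A^{-1}$ and sum over $j$. This gives

$$x_*-\sum_{j\le k}\phi_jw_j=e_k-\bar A^{-1}\sum_{j\le k}\phi_jg_j .$$

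By (4.2), the last term is $O(\varepsilon\kappa^2\ell_k)$. Moreover $k\varepsilon\le2\omega_0$ is small and $\gamma_j\bar p_j=(1+O(j\varepsilon))\phi_jw_j$. Hence $x_k=\sum_j\phi_jw_j+O(k\varepsilon\ell_k)$. ∎

The same estimates control the path length, which leads to an a priori result.

**COROLLARY 4.1.** *There is an absolute constant $c>0$ such that if $\varepsilon\operatorname{cond}(\bar A)\log^2(1/\varepsilon)\le c$, then for some $k\le5\sqrt{\operatorname{cond}(\bar A)}\log(1/\varepsilon)$ the computed CG iterate satisfies*

$$\|x_*-x_k\|=O\big(\varepsilon\operatorname{cond}(\bar A)\log^{3/2}(1/\varepsilon)\,\|x_*\|\big).$$

*Proof.* Take $\tilde\sigma^2=\lambda_{\min}(\bar A)/2$ and $\mathrm{tol}=\varepsilon$, and let $k$ be the first step that meets the stopping test. Theorem 3.1(c) gives the bound on $k$. Part (b) gives $\|e_k\|\le|\tilde\phi_{k+1}|/\tilde\sigma\le\varepsilon\kappa^2\|x_*\|$. By (d), it suffices to show that $\ell:=\ell_k=O(\sqrt\Lambda\|x_*\|)$.

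In the scaled variables of section 3, $y_1=x_*$ and $\ell=\sum_j\Delta_j\sqrt{\Xi_j}$. By (4.2), $\sqrt{\Delta_j}\,g_j=O(\omega\Delta_j\sqrt{\Xi_j})$. Hence

$$y_{j+1}=y_j-\Delta_jd_j+O\big(\omega\Delta_j\sqrt{\Xi_j}\big),$$

and $\|y_j\|=O(Y)$ with $Y=\|x_*\|+\ell$. Since $\Xi_j\|y_j\|^2$ and $\Xi_j\|y_{j+1}\|^2$ are at most 2,

$$E_j-E_{j+1}=(y_j+y_{j+1})^T(r_j-r_{j+1})=(1+O(\omega))\Delta_j. \tag{4.3}$$

In particular $\Delta_j\le(1+O(\omega))E_j$. Lemma 3.6 and $T_j\le\sqrt{\Xi_j}\,\ell$ now give

$$\|y_j\|^2-\|y_{j+1}\|^2\ge\tfrac12\Delta_j\Xi_jE_j-O\big(\omega\Delta_j\sqrt{\Xi_j}\,Y\big).$$

Summing, we get $\sum_j\Delta_j\Xi_jE_j\le2\|x_*\|^2+O(\omega Y^2)$.

Let $B=\|x_*\|^2/\Lambda$. By (4.3) and $E_1\le\kappa^2\|x_*\|^2$,

$$\sum_j\frac{\Delta_j}{E_j+B}\le2\log(1+\kappa^2\Lambda)=O(\Lambda).$$

The Cauchy–Schwarz inequality gives

$$\ell^2\le\sum_j\frac{\Delta_j}{E_j+B}\ \sum_j\Delta_j\Xi_j(E_j+B)=O\big(\Lambda\|x_*\|^2+\omega\Lambda Y^2\big).$$

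Since $\omega\Lambda$ is small, $\ell^2=O(\Lambda\|x_*\|^2)$. ∎

## 5. Implications for LSQR.

Treating LSQR as a perturbed process for $A^TA$ would square the condition number. We avoid this by defining the search directions through the left Golub–Kahan vectors.

*Proof of Theorem* 3.1 *for LSQR.* It suffices to treat $k\le K':=\min\{K,\lfloor2\kappa\Lambda\rfloor\}$, because (c) then shows that step $\lfloor2\kappa\Lambda\rfloor$, if reached, is not admissible. Put $\omega_0=\varepsilon\kappa\sqrt{K'\Lambda}$, so that $K'\varepsilon=O(\omega_0)$.

*The Golub–Kahan relations.* Let $M$ be the largest of $\|A\|$, $\alpha_1,\dots,\alpha_{k+1}$, and $\beta_2,\dots,\beta_{k+1}$. With $v_0=0$, the error model gives

$$Av_j=\alpha_ju_j+\beta_{j+1}u_{j+1}+O(\varepsilon M),\qquad A^Tu_j=\alpha_jv_j+\beta_jv_{j-1}+O(\varepsilon M). \tag{5.1}$$

As in [16], evaluate $u_j^TAv_j$ and $u_{j+1}^TAv_j$ in two ways. This shows that the three numbers

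$$\alpha_j\beta_jv_j^Tv_{j-1},\qquad \alpha_j\beta_{j+1}u_j^Tu_{j+1},\qquad \alpha_{j+1}\beta_{j+1}v_{j+1}^Tv_j$$

differ by $O(\varepsilon M^2)$, so all of them are $O(k\varepsilon M^2)$. Taking norms in (5.1), we find that $\alpha_j^2+\beta_{j+1}^2$ and $\alpha_{j+1}^2+\beta_{j+1}^2$ are at most $\|A\|^2+O(k\varepsilon M^2)$. Hence $M$, $\rho_j$, and $\theta_{j+1}$ are at most $(1+O(\omega_0))\|A\|$. This is the first assertion of (c).

*The rotations.* From here on, let $c_j$ and $s_j$ be the exact cosine and sine determined by the computed pair $(\rho_j',\beta_{j+1})$. Replace $\alpha_{j+1}$ by $\rho'_{j+1}/c_j$. This is a relative change of $O(\varepsilon)$, so (5.1) still holds. The computed $\rho_j$ and $\theta_{j+1}$ then agree to relative accuracy $O(\varepsilon)$ with the values produced by the exact rotations. Define

$$\bar u_1=u_1,\qquad q_j=c_j\bar u_j+s_ju_{j+1},\qquad \bar u_{j+1}=-s_j\bar u_j+c_ju_{j+1},\qquad D_j=\|\bar u_j\|^2-1 .$$

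Then $D_1=0$ and $\|q_j\|^2=1+D_j-D_{j+1}$. Let $w_j=A^\dagger q_j$, with $q_0=0$.

We prove by induction on $k$ that $|D_{j+1}|\le1$ and $|\chi_j|\le\omega:=C_1\omega_0$ for $j\le k$, where $C_1$ is absolute. Assume this for $k-1$. Then $\|q_j\|^2\le3$ and $\|\bar u_{j+1}\|^2\le3$ for $j\le k$. Rotating (5.1) gives

$$Av_j=\rho_jq_j+\theta_jq_{j-1}+f_j',\qquad A^Tq_j=\rho_jv_j+\theta_{j+1}v_{j+1}+g_j,\qquad A^T\bar u_j=\rho_j'v_j+\bar g_j. \tag{5.2}$$

Since rotations preserve the Frobenius norm of the matrix of errors,

$$\|f_j'\|=O(\varepsilon\|A\|),\qquad \sum_{j\le k}\|g_j\|^2+\max_{j\le k+1}\|\bar g_j\|^2=O(k\varepsilon^2\|A\|^2).$$

Write $\hat h_j$ for the computed search directions. Set $h_j=\rho_jw_j$ for $j\le k$ and $h_{k+1}=v_{k+1}-\theta_{k+1}w_k$. Then (3.1) holds with $f_j=-A^\dagger f_j'$ for $j\le k$ and $f_{k+1}=0$. The sum in (3.2) is $O(k\varepsilon^2\kappa^2)=O(\omega_0^2/\Lambda)$.

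*Local orthogonality.* Proposition 3.3 applies at step $k-1$. It gives $\tau_j\le2\|h_j\|^2\le4\tau_j$ and $v_j^T\bar A^{-1}v_j\le\tilde\rho_j^{-2}$ for $j\le k$. Using Lemma 2.2 and $\tilde\sigma^2\|w_k\|^2\le3$, we get

$$\tilde\sigma^2\sum_{j\le k}\|w_j\|^2\le3\Lambda,\qquad \tilde\sigma^2\sum_{j\le k}\|(A^\dagger)^Tv_j\|^2\le\Lambda .$$

By the Cauchy–Schwarz inequality, $\sum_j|v_j^Tf_j|$ and $\sum_j|w_j^Tg_j|$ are $O(\omega_0)$.

Let $n_j=q_j-Aw_j$. Projecting the first relation in (5.2) gives $\rho_jn_j+\theta_jn_{j-1}=O(\varepsilon\|A\|)$. We solve this recurrence and use $\sum_{i\le j}\eta_j^2/\eta_i^2=\tau_j$ to get

$$\rho_j\|n_j\|=O\big(\varepsilon\|A\|\sqrt{k\tau_j}\big),\qquad\text{and so}\qquad\sum_{j\le k}\|n_j\|^2=O(\omega_0^2).$$

Since $w_j^T\bar Aw_j-1=D_j-D_{j+1}-\|n_j\|^2$, summing (3.16) yields

$$\chi_j=-D_{j+1}+O(\omega_0). \tag{5.3}$$

A second relation between these quantities comes from the normalization of $u_{j+1}=s_jq_j+c_j\bar u_{j+1}$. By (5.2),

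$$s_j\bar u_{j+1}^Tq_j=(1+O(\varepsilon))c_j\chi_j+s_jm_j,\qquad m_j:=\bar g_{j+1}^Tw_j+\bar u_{j+1}^Tn_j,$$

and $\sum_jm_j^2=O(\omega_0^2)$. Expanding $\|u_{j+1}\|^2=1$ and inserting (5.3), we obtain

$$D_{j+1}=s_j^2D_j+c_j^2\,O(\omega_0)+2c_js_jm_j .$$

Now $\sum_{i\le j}c_i^2s_{i+1}^2\cdots s_j^2\le1$. Solving the recurrence and applying the Cauchy–Schwarz inequality therefore gives $D_{j+1}=O(\omega_0)$. By (5.3), $\chi_j=O(\omega_0)$ as well. The constants do not depend on $C_1$, so the induction closes. Proposition 3.3 now applies at step $k$, which proves (a) and completes (c).

*The computed directions.* The vectors $\hat h_j$ satisfy the first relation in (3.1) with perturbations $O(\varepsilon(1+\|\hat h_j\|))$. By (a), (c), and Lemma 2.2, $\tau_j=O(\kappa^2)$ for $j\le k+1$. Let $H=\max_j\|\hat h_j\|/\sqrt{\tau_j}$. Subtracting the two recurrences and solving as above gives $\|\hat h_j-h_j\|=O(\varepsilon\kappa\sqrt{k\tau_j}\,(1+H))$. Hence $H=O(1)$ and

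$$\|\hat h_j-h_j\|=O\big(\varepsilon\kappa\sqrt{k\tau_j}\big). \tag{5.4}$$

Replacing $h_{k+1}$ by $\hat h_{k+1}$ therefore changes the left-hand side of (3.3) by $O(\omega_0\zeta)$, and that of (3.4) by $O(\omega_0/(\tilde\sigma\tilde\rho_{k+1}))$. This proves the displayed inequalities in (b). The remaining one follows from

$$\rho'_{k+1}\|(A^\dagger)^Tv_{k+1}\|\le\|\bar u_{k+1}\|+\|\bar g_{k+1}\|/\tilde\sigma=1+O(\omega_0). \tag{5.5}$$

*The gap.* The exact rotations give $\beta_1u_1=\sum_{j\le k}\hat\phi_jq_j+\hat\phi'\bar u_{k+1}$ for certain scalars $\hat\phi_j$ and $\hat\phi'$. To relative accuracy $O(k\varepsilon)$, the number $\hat\phi_j$ agrees both with $\phi_j$ and with the multiplier of $\hat h_j/\rho_j$ computed in (2.2). To the same accuracy, $\hat\phi'$ agrees with $\phi'_{k+1}$, and $\rho'_{k+1}\hat\phi'$ with $\eta_{k+1}$. Applying $A^\dagger$ and using (5.2), we get

$$x_*=\sum_{j\le k}\hat\phi_jw_j+\hat\phi'\bar A^{-1}(\rho'_{k+1}v_{k+1}+\bar g_{k+1})+O(\varepsilon\|b\|/\tilde\sigma).$$

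By (5.4), the first term is $x_k+O(\varepsilon(\kappa\sqrt k+k)\ell_k)$. By (5.5), the second is $e_k+O(\varepsilon(\kappa\sqrt k+k)|\phi'_{k+1}|/\tilde\sigma)$. Finally, $\|b\|=O(\|A\|\ell_k+|\phi'_{k+1}|)$. This proves (d). ∎

## 6. Practical considerations.

### 6.1. Tightness of the margins.

A breakdown with $\rho_j<\tilde\rho_j$ means that no exact problem with lower bound $\tilde\sigma$ has the computed coefficients. The following examples show how large a margin is needed to exclude this. They use errors permitted by section 2.3; we do not claim that a particular floating-point system produces them.

**PROPOSITION 6.1.** (a) *If $\varepsilon L<\lambda_{\min}(\bar A)$, then CG can produce $\rho_1^2=\lambda_{\min}(\bar A)-\varepsilon L$.*

(b) *If $K\ge2$ and $\varepsilon(K+1)^{3/2}\le1$, then there is a problem* (LS) *with $1\le\|A\|\le2$ on which* (2.3) *can break down within $K$ steps of LSQR for every $\tilde\sigma\ge\sigma_{\min}(A)-\varepsilon\sqrt{(K+1)/2}$.*

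*Proof.* For (a), let $\bar b$ be an eigenvector for $\lambda_{\min}(\bar A)$, and let the first product return $(\bar A-\varepsilon LI)\bar b$.

For (b), let $B$ be the $(K+1)\times K$ lower bidiagonal matrix of ones. Its singular values are $2\sin(i\pi/(2K+2))$ for $1\le i\le K$. The smallest is at least $2/(K+1)$, and the next is larger by a factor of at least $\sqrt3$. The singular vectors $u$ and $v$ for the smallest are discrete cosine and sine vectors with alternating signs, so their entries have modulus at most $\sqrt{2/(K+1)}$.

Put $\lambda=\varepsilon\sqrt{(K+1)/2}\le\sigma_{\min}(B)/2$ and $A=B+\lambda uv^T$. Then $\sigma_{\min}(A)=\sigma_{\min}(B)+\lambda$ and $\|A\|=\|B\|$. Every row and column of $A-B$ has norm at most $\varepsilon$. If $b$ is the first coordinate vector, the model therefore allows each product with $A$ or $A^T$ to return the product with $B$ or $B^T$. The process then reproduces $B$, and (2.3) breaks down whenever $\tilde\sigma\ge\sigma_{\min}(B)$. ∎

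In example (b), $\operatorname{cond}(A)$ is of order $K$. Certifying a full run of LSQR in this model thus requires $\varepsilon\operatorname{cond}(A)^{3/2}$ to be small, which matches Theorem 3.1 with $K=2\kappa\Lambda$ up to logarithms.

### 6.2. Evaluating the bounds.

The subtraction in (2.3) can cancel, but it does not require extra precision. Suppose that the recurrence is run on the squares $\tilde\rho_j^2$. The rounding of the sum that defines $\tilde\rho_j^2$ can be moved into $\rho_j^2$, and the other roundings of that step into $\rho_j^2$ and $\theta_{j+1}^2$. Up to one final rounding, the computed values are thus exact for coefficients with relative perturbations $O(\varepsilon)$.

Sections 4 and 5 use $\rho_j$ and $\theta_{j+1}$ only to that accuracy. The remaining recurrences in (2.3)–(2.4) involve no subtraction and have relative error $O(k\varepsilon)$. The factor $1-\nu/200$ in Theorem 3.1(b) absorbs these errors, so (2.5) also holds for the computed scalars.

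## 7. Conclusions.

We have shown that the sharp error bounds for CG and LSQR hold under normwise rounding errors, however much orthogonality is lost, once $\tilde\sigma$ is given a suitable margin and a term for the attainable accuracy is added. Sharpness then extends this conclusion to every upper bound built from the same information. For CG the required precision depends on the condition number and the tolerance, but not on the number of steps.

Several limitations remain. We have not computed the absolute constants, and the powers of $\Lambda$ may not be optimal. The iteration count in Theorem 3.1(c) is about twice the Chebyshev estimate. The analysis does not cover rank-deficient problems or the errors made in applying a preconditioner. Proposition 3.3 depends only on (3.1)–(3.2), so other implementations can be treated by verifying those conditions.
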